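# Exponential collapse of LLE with low-dimensional neighborhood representation

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally linear embedding (LLE) assigns each input point weights on its nearest neighbors, and then seeks low-dimensional points that these weights reconstruct. Goldberg and Ritov modified the weights so that they are stable under perturbation and nearly reconstruct the true coordinates. We show that neither guarantee extends to the output, even for noise-free independent samples from an isometrically embedded $d$-dimensional cube with a density bounded above and below. With $N$ points and $K$ neighbors, there are such densities for which all but a small fraction of the output lies in $d+1$ sets of diameter $\exp(-c(N/K)^{1/d})$. The neighbor graph is strongly connected, and the assumptions of Goldberg and Ritov hold. A flat sample is recovered exactly, yet bending it by $\exp(-c(N/K)^{1/d})$ produces the collapse. For $d\ge2$, one fixed density prevents uniform recovery for every $K$ between $C\log N$ and $N/(\log N)^{4d}$. The collapse also occurs for regularized LLE.

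## 1 Introduction

LLE (Roweis and Saul, 2000) is a spectral method for finding coordinates on a manifold from a sample. It chooses neighbors, computes reconstruction weights, and minimizes a quadratic reconstruction error. Goldberg and Ritov (2008) observed that its weights are sensitive to noise and favor linear projections of the input. Their remedy, now called LDR-LLE, computes the weights from a rank-$d$ approximation of each neighborhood. They proved that the new weights are Lipschitz in the data, and they bounded the reconstruction error of the true coordinates.

Neither result describes the minimizer. The natural improvements would say that the output is stable, and that it is close to an affine image of the true coordinates. We show that both are false in an otherwise favorable setting: the domain is a cube, the embedding is isometric, there is no noise, and the sampling density is bounded above and below.

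The failure is exponential in $(N/K)^{1/d}$, the inverse of the neighborhood radius. Every minimizer maps entire boxes into exponentially small sets. An exponentially small change in the input, which leaves the neighbor graph unchanged, turns exact recovery into this collapse. In dimension at least two, a single density defeats essentially every choice of $K$.

Earlier negative results have different causes. Lin (2021) proved that linear projections minimize the unregularized objective when the local reconstructions are exact, and recommended regularization. Goldberg et al. (2008) showed that on elongated manifolds a degenerate embedding can cost less than the true one. Their asymptotic failure for LLE relies on noise, and their argument does not identify the minimizer. We know of no earlier proof that LDR-LLE is inconsistent for noise-free independent samples from an isometric image of a convex set when the graph is strongly connected.

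Other work identifies the limit of the LLE matrix on smooth functions. For smooth densities on closed manifolds, this limit is the Laplace–Beltrami operator, whatever the density. Wu and Wu (2018) proved this for suitably regularized LLE, and Malik et al. (2019) for LDR-LLE. Boundaries are treated by Ting and Jordan (2018), Wu and Wu (2023), and Lyons (2025). Our examples show that upper and lower bounds on the density give no corresponding control of the output.

Section 2 recalls the algorithm. Section 3 explains the mechanism, and Section 4 constructs the samples. The results are stated in Section 5 and applied to standard examples in Section 6. All proofs are in the Appendix.

## 2 Description of LDR-LLE

Let $x_1,\dots,x_N\in\mathbb R^D$. Let $X_i$ be the $K\times D$ matrix with rows $x_j-x_i$, where $x_j$ runs over the $K$ nearest neighbors of $x_i$. Ties are broken arbitrarily. Write $\lambda^i_1\ge\lambda^i_2\ge\cdots$ for its singular values and $U_1$ for its first $d$ left singular vectors.

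The LDR-LLE weight vector $w_i$ is the vector of least norm satisfying
$$\mathbf 1'w_i=1,\qquad U_1'w_i=0 .$$
Regularized LLE instead minimizes $\|X_i'w_i\|^2+\delta\|w_i\|^2$ subject to $\mathbf 1'w_i=1$.

In both cases, let $W$ be the $N\times N$ weight matrix and put $A=I-W$. An *output* is any $N\times d$ matrix $Y$, with rows $y_i$, that minimizes
$$\Phi(Y)=\|AY\|_F^2\qquad\text{subject to}\qquad Y'\mathbf 1=0,\quad Y'Y=I .$$
Thus the root mean square of $\|y_i\|$ is $\sqrt{d/N}$.

Goldberg and Ritov assume, for every $i$:

- **(A1)** $\lambda^i_{d+1}<\min\{(\lambda^i_d)^2,\lambda^i_d/72\}$.
- **(A2)** $K^{-1}\mathbf 1'U_1U_1'\mathbf 1<\alpha$, for a fixed $\alpha<1$.

They call a sample *dense* if every neighborhood radius is below the minimum branch separation $s_0$. This is the largest number such that points at Euclidean distance below $s_0$ are at geodesic distance at most $\pi r_0$, where $r_0$ is the minimum radius of curvature.

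Our inputs are $x_i=f(z_i)$ with $z_i\in\Omega=[0,1]^d$, and $Z$ denotes the matrix with rows $z_i$. For $0\le\kappa\le1$ and $\Lambda\ge2$, let $\mathcal F(\kappa,\Lambda)$ be the class of smooth maps $f:\Omega\to\mathbb R^D$, with $D$ arbitrary, that satisfy everywhere
$$\nabla f'\nabla f=I,\qquad \kappa\le\|\nabla^2f\|\le\Lambda\kappa,\qquad \|\nabla^3f\|\le\Lambda\kappa,\qquad \|f(z)-f(\tilde z)\|\ge\|z-\tilde z\|/\Lambda .$$
Every smooth isometric embedding of $\Omega$ whose second derivative never vanishes belongs to such a class. For example, $\mathcal F(\kappa,2)$ contains
$$f_\kappa(z)=\Big(\frac{\sin\kappa z^1}{\kappa},\,z^2,\dots,z^d,\,\frac{1-\cos\kappa z^1}{\kappa}\Big),\qquad f_0(z)=(z,0),$$
where $z^1,\dots,z^d$ are the coordinates of $z$.

## 3 One-way dependence between neighborhoods

This section is motivation only.

Consider the points $\{0,2,5,9\}+15\mathbb Z$ with $K=2$. The neighbors of $0,2,5,9$ are, respectively,
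$$\{2,5\},\quad\{0,5\},\quad\{2,9\},\quad\{5,15\}.$$
Each period uses the period to its right and ignores the period to its left. After each point is split into several, the equations $Au=0$ force each period to copy an affine function from its right-hand neighbor.

We point all the periods in a region toward a central root. A weak background of extra points makes the graph strongly connected, but it gives only a small coupling in the reverse direction. The influence of the outside on the root then decays exponentially with the number of periods between them. So a vector of very small cost is nearly affine near the root.

Curvature removes the slope of this affine function. Since $X_i$ is centered at $x_i$, points that share a neighborhood use slightly different tangent planes. At the root these discrepancies add up with a definite sign, as (4) below shows, and only constants survive. Each such region contributes one almost-null vector of $A$. Hence $d+1$ regions capture the whole output.

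Directed transport caused by a periodic asymmetric medium is known as a ratchet effect (Reimann, 2002). Density-dependent drift on nearest-neighbor graphs appears in Ting et al. (2010). The weights here reproduce affine functions on flat data, so that drift vanishes, but the ratchet remains. Exponentially small singular values are familiar for nonnormal banded matrices (Trefethen and Embree, 2005), and our estimate uses exponential weights in the manner of Combes and Thomas (1973).

## 4 Construction of the samples

We first need a criterion for the equations of one period to be nonsingular. Consider points $s_1,\dots,s_n\in\mathbb R^d$ and index sets $\mathcal N(a)\ni a$. Fit an affine function by least squares to values $u_b$ at $s_b$, $b\in\mathcal N(a)$. Write its value at $s_a$ as $\sum_bH_{ab}u_b$.

**Lemma 4.1.** *Let $V\subset\{1,\dots,n\}$. Suppose that for each $a\in V$, the set $\mathcal N(a)$ contains at least $d+1$ indices larger than $a$. Then $\det(I-H)_{V\times V}$ is a rational function of $s_1,\dots,s_n$ that is not identically zero.*

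Orderings of this kind are used in trilateration. Gortler et al. (2013) study the related generic rank problem when the affine relations may be chosen freely. Here the least-squares rule prescribes them.

We now define an infinite set $S\subset\mathbb R^d$, the *skeleton*. Put $q=\binom{d+3}{3}$ and $k=2(d+1)+q$.

> **Construction of the skeleton**
>
> 1. Call each $m\in\mathbb Z^d$ a *cell*, and call $0$ the *root*. For $m\ne0$, obtain the *parent* $m^+$ by moving the last nonzero coordinate of $m$ one step toward zero.
> 2. Give each $m\ne0$ the four *sites* $15m+t(m^+-m)$, $t=0,2,5,9$, with multiplicities $d+1,\ d+1,\ q,\ d+1$. Give the root one site at the origin, with multiplicity $k$.
> 3. Replace each site by as many points as its multiplicity, each displaced by an offset of length less than $1/100$. Let $S_m$ be the points of cell $m$, and let $S=\bigcup_mS_m$.

For $a\in S$, let $\mathcal N(a)$ consist of the $k$ points of $S$ nearest to $a$, including $a$ itself. Define $H_{ab}$ from these sets.

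**Lemma 4.2.** *The offsets can be chosen so that the following hold, with positive constants depending only on $d$.*

- **(S1)** *For each $a\in S$, the $k$-th and $(k+1)$-st smallest distances from $a$ to $S$ differ by at least $c$.*
- **(S2)** *We have $\mathcal N(a)=S_0$ for $a\in S_0$. For $m\ne0$ there is a set $P_m\subset S_{m^+}$ of $d+1$ points such that $\mathcal N(a)\subset S_m\cup P_m$ for all $a\in S_m$. Moreover, $(I-H)_{S_m\times S_m}$ has an inverse of norm at most $C$.*
- **(S3)** *Any $d+1$ points of $S$ with diameter at most $100d$ span a simplex of volume at least $c$.*
- **(S4)** *No nonzero polynomial of degree at most three vanishes on $S_0$.*

Fix such a skeleton, and let $Q_m=15m+[-15/2,15/2)^d$. For a closed axis-parallel box $E$, write $E^\beta$ for its $\beta$-neighborhood in the maximum norm. Call $E$ a *trap of margin $\beta$* if $E^\beta\subset\Omega$ and all sides of $E$, except possibly the first, have length at most $\Lambda\beta$.

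Let $o$ be the center of a trap. The *cluster* of $a\in S$ consists of the points $z_i$ in the ball of radius $\varepsilon h$ about $o+ha$. Points in no cluster are *strays*. The sample is *$(h,\varepsilon)$-admissible* for the trap if:

1. every such ball contained in $E^\beta$ holds between $(1-\varepsilon)K/k$ and $(1+\varepsilon)K/k$ points;
2. every cube $o+hQ_m$ contained in $E^\beta$ holds at most $\varepsilon K$ strays.

## 5 Theoretical results

The first result is deterministic. Outside the sets $E^\beta$, it requires only that the weights be defined. It treats two cases, each with its own parameter $\mu$:

- LDR-LLE with $\kappa>0$, where $\mu=\kappa^2h^2$;
- regularized LLE with $\kappa\ge0$, where $\mu=\delta/(Kh^2)$ is assumed to lie in $[h^2/\varepsilon,\varepsilon]$.

**Theorem 5.1.** *There are $\varepsilon,C>0$, depending only on $d$ and $\Lambda$, with the following property. Let $f\in\mathcal F(\kappa,\Lambda)$, $h\le\varepsilon\beta$ and $K\ge1/\varepsilon$. Suppose that the sample is $(h,\varepsilon)$-admissible for $J\ge d+1$ traps of margin $\beta$ whose $\beta$-neighborhoods are disjoint. Then $A$ has at least $J$ singular values not exceeding $C\sqrt N e^{-\beta/h}$. Every output satisfies*
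$$\|y_i-y_j\|\le\frac{C\sqrt N}{\mu h^2}\exp\Big(-\frac{\beta-\mu/\varepsilon}{h}\Big)\tag{1}$$
*whenever $z_i$ and $z_j$ lie in the same trap.*

For LDR-LLE we have $\mu/(\varepsilon h)\le1$, so the right side of (1) is at most $C\sqrt N\kappa^{-2}h^{-4}e^{-\beta/h}$.

From now on the $z_i$ are independent with density $p$. We write $r=(K/N)^{1/d}$ and consider the range
$$C_1\log N\le K\le N/(\log N)^{4d}.\tag{2}$$
In this range $e^{-c/r}$ is smaller than every negative power of $N$. The next lemma shows that our random examples meet the usual requirements.

**Lemma 5.2.** *Suppose $1/C_0\le p\le C_0$, and let $C_1$ be large enough in terms of $d,\Lambda,C_0$. For large $N$ and $K$ in (2), the following holds with probability at least $1-N^{-3}$, for all $\kappa\in[0,1]$ and $f\in\mathcal F(\kappa,\Lambda)$. The directed neighbor graph is strongly connected, the sample is dense, (A1) and (A2) hold with $\alpha$ independent of $N$, and the LDR-LLE weights satisfy $\Phi(Z)/N\le C\kappa^4r^6$.*

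The error bound of Goldberg and Ritov is $\max_i\lambda^i_{d+1}\,O(r^2)$. For fixed $\kappa$, the true coordinates thus have a very small error here, of order $r^6$. They are nevertheless not recovered.

**Theorem 5.3.** *Fix $d\ge1$, $\Lambda\ge2$ and $\eta\in(0,1)$. There are $c,C_0,C_1>0$ such that, for every sequence $K=K_N$ in (2), there are densities $p_N$ with $1/C_0\le p_N\le C_0$ for which the following holds with probability tending to one.*

*For every $\kappa\in[e^{-c/r},1]$, every $f\in\mathcal F(\kappa,\Lambda)$ and every output of LDR-LLE, all but $\eta N$ of the points $y_i$ lie in $d+1$ sets of diameter at most $e^{-c/r}$.*

*The same holds for regularized LLE, for all $\kappa\in[0,1]$, provided that $\delta/(Kr^4)\to\infty$ and $\delta/(Kr^2)\to0$.*

The last range includes $\delta\asymp Nr^{d+3}$, the order of regularization with which Wu and Wu obtain the Laplace–Beltrami operator.

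The next theorem shows that stability of the weights does not pass to the output. Any Lipschitz bound for the output must have a constant exponential in $1/r$.

**Theorem 5.4.** *Take the densities of Theorem 5.3, and let $\kappa=e^{-c/r}$. Put $x_i=f_0(z_i)$ and $\tilde x_i=f_\kappa(z_i)$. With probability tending to one:*

1. *the two inputs have the same neighbor graph, and for all $i$ we have $\|x_i-\tilde x_i\|\le\kappa$ and $\|w_i-\tilde w_i\|\le\kappa^2$;*
2. *every LDR-LLE output for the first input is exactly an invertible affine image of $Z$;*
3. *every LDR-LLE output for the second input collapses as in Theorem 5.3.*

So far the density depends on $K/N$, and one might hope to avoid the failure by changing $K$. The last theorem uses one density for all $N$ and all $K$ in (2). It therefore covers data-dependent choices of $K$ in that range.

**Theorem 5.5.** *Fix $d\ge2$ and $\Lambda\ge2$. There are $c,C_1>0$ and a density $p$, bounded above and below, with the following property. For each $\kappa\in(0,1]$, almost surely for all large $N$, for every $f\in\mathcal F(\kappa,\Lambda)$, every $K$ in (2) and every output of LDR-LLE, there are $i,j$ with*
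$$\|z_i-z_j\|\ge0.45,\qquad\|y_i-y_j\|\le\exp\Big(-\frac{c}{r\log^2N}\Big).$$
*Moreover, $\max_i\|T(y_i)-z_i\|>1/5$ for every affine map $T$. The density can be chosen arbitrarily close to the uniform density in $L^1$.*

## 6 Examples and scope

Theorem 5.3 applies to the open ring, where $d=1$. Theorems 5.3 and 5.5 apply to a swissroll made by rolling a square sheet along a spiral. These are two of the shapes on which Goldberg and Ritov demonstrate their method.

The samples contain enough information for recovery. If $K/\log N\to\infty$, their covering radius is $o(r)$, and the graph joins all pairs at distance at most $cr$ and none beyond $Cr$. This is the regime in which Isomap's graph distances converge to geodesic distances (Bernstein et al., 2000).

The construction has limits. The ratio $\sup p/\inf p$ is a large constant that we have not optimized, and the densities oscillate on the neighborhood scale. We make no claim about a fixed smooth positive density or about neighborhoods of fixed radius. Theorem 5.5 concerns the maximum error, and leaves open the mean squared error for a fixed density.

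## Appendix A. Proofs

In A.2–A.4, the constants $c,C$ and those in $O(\cdot)$ depend only on $d$ and $\Lambda$, unless stated otherwise. In particular they do not depend on $\varepsilon$, which is chosen last.

### A.1 Proof of Lemma 4.1

The entries of $H$ are rational in the positions, so it suffices to find one configuration with nonzero determinant. Take $s_b=(t_b,t_b^2,\dots,t_b^d)$ with $t_b=t^b$, and let $t\to\infty$. Affine functions of $s_b$ are polynomials of degree at most $d$ in $t_b$.

Fix $a\in V$, and let $B$ consist of the $d$ largest indices in $\mathcal N(a)$. The Lagrange basis for the nodes $0$ and $t_j$, $j\in B$, is
$$\prod_{l\in B}\Big(1-\frac{x}{t_l}\Big),\qquad \frac{x}{t_j}\prod_{l\in B\setminus\{j\}}\frac{x-t_l}{t_j-t_l}\quad(j\in B).$$
Evaluate these polynomials at $t_b$, $b\in\mathcal N(a)$. The resulting vectors converge to the indicator of $\mathcal N(a)\setminus B$ and to the unit vectors at $j\in B$. These limits are linearly independent, so the orthogonal projections onto the spans converge.

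Hence row $a$ of $H$ tends to the uniform distribution on $\mathcal N(a)\setminus B$, a set that contains $a$ and a larger index. The limit of $H_{V\times V}$ is therefore substochastic, and from every state an increasing path of positive probability leaves $V$. Its spectral radius is below one, so the determinant has a nonzero limit. ∎

### A.2 Proof of Lemma 4.2

The sites of $m\ne0$ lie on the lattice edge from $15m$ to $15m^+$, and different cells use different edges. Any other edge at $15m$ can be used only by a child of $m$, whose sites are at least $6$ from $15m$. Every site other than $15m^+$ is at least $2$ from $15m^+$. Adjacent edges meet at an angle of at least $90^\circ$, and disjoint edges are at least $15$ apart. This gives the following table.

| Site of $m$ | Two nearest other sites | Their distances | Lower bound for the rest |
|---|---|---|---|
| $0$ | $2,\ 5$ | $2,\ 5$ | $6$ |
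| $2$ | $0,\ 5$ | $2,\ 3$ | $4$ |
| $5$ | $2,\ 9$ | $3,\ 4$ | $5$ |
| $9$ | $5$, and the site $15m^+$ | $4,\ 6$ | $\sqrt{40}$ |

Offsets below $1/100$ preserve these gaps. The three sites in each row have total multiplicity $k$, except in the last row when $m^+=0$. So for $m^+\ne0$ we take $P_m$ to be the points at the site $15m^+$. Clearly $\mathcal N(a)=S_0$ for $a\in S_0$.

For the children of the root, first choose $S_0$ so that its points have distinct distances from each of these children's sites $9$. If all other offsets are small enough, the points at such a site all select the same $d+1$ points of $S_0$, with strict inequalities. These points form $P_m$.

Let the offsets of nonroot cells depend on $m$ only through its residue modulo $10d$. There are then finitely many parameters. On a nonempty open set of parameters, the sets $\mathcal N(a)$ are constant and (S1) holds.

Two points sharing an offset parameter are at least $150d-18>100d$ apart. Thus the points in a set of diameter at most $100d$ can be moved independently. Up to translation, only finitely many such sets occur.

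Order $S_m\cup P_m$ by the sites $0,2,5,9$, followed by $P_m$. By the table, each point of $S_m$ has at least $d+1$ later points in its neighborhood. By Lemma 4.1, the block in (S2) is invertible outside a null set of parameters. The determinants in (S3) also vanish only on null sets. Property (S4) fails only on a null set, because $k\ge\binom{d+3}{3}$. Choose parameters in the open set outside these finitely many null sets. Finiteness gives the uniform constants. ∎

### A.3 Estimates for the weights

Divide all lengths, in both $\mathbb R^d$ and $\mathbb R^D$, by $h$, and put $\tau=\kappa h$. In these units,
$$\tau\le\|\nabla^2f\|\le\Lambda\tau,\qquad\|\nabla^3f\|\le\Lambda\tau h .$$
For a function $\zeta$ on the domain, $A\zeta$ means $A$ applied to its sample values. In particular, $(Az)_i$ is the $i$-th row of $AZ$.

Let $z_i^\circ$ and $\Sigma_i$ be the mean and covariance of the pre-images of the neighbors of $x_i$. For each neighbor $j$, define
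$$w^0_{ij}=K^{-1}\big(1+(z_i-z_i^\circ)'\Sigma_i^{-1}(z_j-z_i^\circ)\big).$$
This is the least-norm solution of $\sum_jw_j=1$, $\sum_jw_jz_j=z_i$.

**Lemma A.1.** *Suppose that all neighbors satisfy $\|z_j-z_i\|\le R$, and that $\Sigma_i\succeq I/R$. With constants that may also depend on $R$, the following hold.*

*(a) For small $h$, we have $\lambda^i_d\ge c\sqrt K$ and $\lambda^i_{d+1}\le C\tau\sqrt K$. The LDR-LLE weights satisfy $w_{ij}=w_{ij}^0+O(\tau^2/K)$ and $(Az)_i=O(\tau^2)$.*

*(b) For small $\varepsilon$ and $h^2/\varepsilon\le\mu\le\varepsilon$, the regularized weights satisfy $w_{ij}=w^0_{ij}+O(\varepsilon/K)$ and $(Az)_i=\mu\Sigma_i^{-1}(z_i-z_i^\circ)+O(\varepsilon\mu)$.*

*Proof.* Put the origin at any point of the domain within $O(1)$ of $z_i$. Split $f(z)-f(0)$ into tangential coordinates $\xi(z)=\nabla f(0)'(f(z)-f(0))$ and a normal part $\nu(z)$.

Isometry implies $\nabla f'\nabla^2f=0$. Therefore $\nabla^2\xi(z)=(\nabla f(0)-\nabla f(z))'\nabla^2f(z)=O(\tau^2)$ on bounded sets. On such sets,
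$$\xi(z)=z+O(\tau^2),\qquad \nu(z)=\tfrac12\nabla^2f(0)(z,z)+O(\tau h).$$
Also, $z-\xi$ and $\nu$ have Lipschitz constants $O(\tau^2)$ and $O(\tau)$, respectively.

(a) In these coordinates $G=X_i'X_i/K$ has blocks $G_{11}\succeq cI$, $G_{21}=O(\tau)$ and $G_{22}=O(\tau^2)$. The singular value bounds follow from the min–max principle.

The matrix $G$ is within $O(\tau)$ of $\operatorname{diag}(G_{11},0)$, which has a gap of size $c$ below its top $d$ eigenvalues. So the top eigenspace of $G$ is the graph of a linear map $T_i=O(\tau)$. Invariance of this graph reads $G_{21}+G_{22}T_i=T_i(G_{11}+G_{12}T_i)$.

The constraint $U_1'w_i=0$ says that the weights reconstruct $\pi_i$ from the points
$$\pi_j=\xi(z_j)+T_i'\nu(z_j)=z_j+O(\tau^2).$$
Thus $w_i$ is given by the formula for $w_i^0$ with $\pi$ in place of $z$. This proves the weight estimate. The invariance equation and the constraint also give
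$$T_i=G_{21}G_{11}^{-1}+O(\tau^3),\qquad (A\xi)_i=-T_i'(A\nu)_i .\tag{3}$$
Since $\sum_j|w_{ij}|\le C$, we obtain $(Az)_i=O(\tau^2)$.

(b) Let $x^\circ$ and $\Sigma_x$ be the ambient mean and covariance of the neighbors, and let $s=(\Sigma_x+\mu I)^{-1}(x_i-x^\circ)$. Solving the ridge problem gives
$$w_{ij}=K^{-1}\big(1+s'(x_j-x^\circ)\big),\qquad(Af)_i=\mu s .$$
Split $s=(s_1,s_2)$ into tangential and normal parts. The normal part of the equation defining $s$ gives $\|s_2\|\le C\tau(1+\|s_1\|)/\mu$. Since $\tau^2\le\varepsilon\mu$ and $\mu\le\varepsilon$, the tangential part then gives
$$s_1=\Sigma_i^{-1}(z_i-z_i^\circ)+O(\varepsilon),\qquad\tau\|s_2\|=O(\varepsilon).$$
Both claims follow, using $(Az)_i=\mu s_1+O(\tau^2)$. ∎

Now fix a trap in Theorem 5.1, with its center at the origin. A cluster point *belongs* to the cell of its skeleton point, and a stray belongs to the cell whose cube contains it. Write $\bar u_a$ for the mean of $u$ over the cluster of $a$.

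Let $\psi(m)$ be the maximum-norm distance from $m$ to the set of cells whose cubes meet $E$. That set is a discrete box containing $0$, so $\psi(m^+)\le\psi(m)$. Put
$$n=\lfloor\beta/(30h)\rfloor,\qquad L=3d .$$
Since $h\le\varepsilon\beta$, the cubes and balls of all cells with $\psi\le n+2L$ lie in $E^\beta$.

Call a sample point *near $m$* if it belongs to a cell $\tilde m$ with $\|\tilde m-m\|_\infty\le L$. For $a\in S_0$, let $\hat a$ be $a$ minus the centroid of $S_0$, and define
$$\Sigma=\frac1k\sum_{a\in S_0}\hat a\hat a',\qquad\Gamma(u)=\frac1k\sum_{a\in S_0}\bar u_a\hat a .$$

**Lemma A.2.** *Let $z_i$ belong to a cell $m$ with $\psi(m)\le n$. For small $\varepsilon$, in both cases of Theorem 5.1:*

- **(W1)** *All neighbors of $i$ are near $m$. Their total absolute weight is at most $C$, of which at most $C\varepsilon$ is on strays. If $z_i$ is in the cluster of $a$, then for every $u$,*
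$$(Au)_i=u_i-\sum_bH_{ab}\bar u_b+O\Big(\varepsilon\max_{j\text{ near }m}|u_j|\Big).$$
- **(W2)** *$\|(Az)_i\|\le C\mu$.*
- **(W3)** *$\|\Gamma(AZv)\|\ge c\mu\|v\|$ for every $v\in\mathbb R^d$.*

*Proof.* The ball of radius $24d$ about $z_i$ contains at least $k+1$ whole clusters, hence more than $K$ points. By the definition of $\mathcal F$, points at bounded ambient distance are at bounded distance in the domain. For such points the two distances differ by $O(\tau^2)$. So all neighbors are within $25d$ of $z_i$, and are near $m$.

The neighbors meet at most $C$ clusters and include at most $C\varepsilon K$ strays. Any $d$ clusters hold at most $K/2$ points. Therefore $d+1$ clusters each contribute at least $cK$ neighbors, and (S3) gives $\Sigma_i\succeq cI$. Lemma A.1 now yields $|w_{ij}|\le C/K$ and (W2).

Suppose $z_i$ is in the cluster of $a$. By (S1), some ambient ball about $x_i$ contains exactly the clusters of $\mathcal N(a)$, together with at most $C\varepsilon K$ strays. It holds $K+O(\varepsilon K)$ points. Its set of points and the neighbor set with $i$ added are nested. Hence the neighbor set differs from the union of these clusters by $O(\varepsilon K)$ points.

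It follows that $z_i^\circ$ and $\Sigma_i$ are within $O(\varepsilon)$ of the mean and covariance of $\mathcal N(a)$. For a neighbor $j$ in the cluster of $b\in\mathcal N(a)$, this gives $w_{ij}=(k/K)H_{ab}+O(\varepsilon/K)$. This proves (W1).

For regularized LLE, Lemma A.1(b) gives $(Az)_i=\mu\Sigma^{-1}\hat a+O(\varepsilon\mu)$ on the cluster of $a\in S_0$. Thus $\Gamma(AZv)=\mu v+O(\varepsilon\mu\|v\|)$, which proves (W3).

For LDR-LLE, use $\xi$ and $\nu$ based at the center of the trap. On $S_0$, write the least-squares decomposition
$$\nu(a)=\nu_0+T\hat a+\rho_a,\qquad\sum_a\rho_a=0,\qquad\sum_a\rho_a\hat a'=0 .$$
For $z_i$ in the cluster of $a\in S_0$, the description of the neighbor set gives
$$G_{11}=\Sigma+\hat a\hat a'+O(\varepsilon),\qquad G_{21}=T(\Sigma+\hat a\hat a')+\rho_a\hat a'+O(\varepsilon\tau),$$
and $(A\nu)_i=\rho_a+O(\varepsilon\tau)$. Substituting in (3) and using the Sherman–Morrison formula, we obtain
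$$(Az)_i=\big((I-H)(z-\xi)\big)_a-T'\rho_a-\frac{\|\rho_a\|^2}{1+\hat a'\Sigma^{-1}\hat a}\,\Sigma^{-1}\hat a+O(\varepsilon\tau^2).$$
On $S_0$, the matrix $H$ is the orthogonal projection onto affine functions. So $\Gamma$ annihilates the first two terms, and
$$\Gamma(AZv)=-\mathcal Q\Sigma^{-1}v+O(\varepsilon\tau^2\|v\|),\qquad \mathcal Q=\frac1k\sum_{a\in S_0}\frac{\|\rho_a\|^2\,\hat a\hat a'}{1+\hat a'\Sigma^{-1}\hat a}.\tag{4}$$

It remains to show that $\mathcal Q\succeq c\tau^2I$. We have $\rho_a=\tilde\rho(a)+O(\tau h)$, where $\tilde\rho$ is a quadratic polynomial with leading part $\frac12\nabla^2f(0)$. Choose a unit vector $e$ such that the leading part of $e'\tilde\rho$ has norm at least $c\tau$.

For any unit vector $v$, the cubic polynomial $a\mapsto(e'\tilde\rho(a))(v'\hat a)$ then has leading part of norm at least $c\tau$. By (S4), the maximum absolute value on $S_0$ is a norm on polynomials of degree at most three. So this polynomial has absolute value at least $c\tau$ somewhere on $S_0$. Since $h\le\varepsilon$, we get $v'\mathcal Qv\ge c\tau^2$. Now (W3) follows from (4), because $\mu=\tau^2$. ∎

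### A.4 Proof of Theorem 5.1

Put $M=2^{3d\Lambda}e^{30}$. For the fixed trap, let $\mathbf 1_o$ be the indicator of the cluster points of the root.

**Lemma A.3.** *Suppose that $Au=g+t\mathbf 1_o$ on the rows belonging to cells with $\psi\le n$, where $t\in\mathbb R$. Put $B=\|g\|_\infty+M^{-n}\|u\|_\infty$. Then $|t|\le CB$, and*
$$\max_{z_i,z_j\in E}|u_i-u_j|\le C\mu^{-1}h^{-2}e^{\mu/(\varepsilon h)}\,2^{3d\Lambda n}B .$$

*Proof.* We compare $u$ on each cell with the affine function passed down from its parent.

For $m\ne0$, let $\ell_m$ be the affine function with $\ell_m(\bar z_a)=\bar u_a$ for $a\in P_m$. Choose the affine function $\ell_0$ so that $(\bar u_a-\ell_0(\bar z_a))_{a\in S_0}$ is orthogonal to all affine functions of $a$. These linear systems are uniformly invertible, by (S3) and $\|\bar z_a-a\|\le\varepsilon$. Write $v_m=\nabla\ell_m$.

Let $e_m$ and $e_m^*$ be the maxima of $|u_i-\ell_m(z_i)|$ over the cluster points and over the strays of $m$, respectively. Let $F_m$ and $F_m^*$ be the corresponding maxima over the points near $m$. An empty maximum is zero.

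**Step 1: one cell.** For $\psi(m)\le n$, put $b_m=\|g\|_\infty+\mu\|v_m\|$. We claim that
$$e_m\le Cb_m+C\varepsilon(F_m+F_m^*),\qquad e_m^*\le Cb_m+CF_m+C\varepsilon F_m^*,\tag{5}$$
and that $|t|$ satisfies the same bound as $e_0$.

Let $\zeta_i=u_i-\ell_m(z_i)$. Since $A\mathbf 1=0$, (W2) gives $A\zeta=t\mathbf 1_o+O(b_m)$ on the rows of $m$. On strays $\mathbf 1_o$ vanishes, so (W1) gives the second inequality. For $z_i$ in the cluster of $a\in S_m$, (W1) gives
$$\zeta_i-\sum_bH_{ab}\bar\zeta_b=t\,1_{\{m=0\}}+O\big(b_m+\varepsilon(F_m+F_m^*)\big).\tag{6}$$

If $m\ne0$, then $\bar\zeta$ vanishes on $P_m$. Average (6) over each cluster and invert the block in (S2). This bounds $\bar\zeta$ on $S_m$, and (6) then bounds each $\zeta_i$.

If $m=0$, then $H\bar\zeta=0$ and $\sum_{a\in S_0}\bar\zeta_a=0$. Averaging (6) over each cluster and then over $S_0$ bounds $t$. Again (6) bounds each $\zeta_i$. This proves the claim.

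**Step 2: nearby cells.** The function $\ell_m-\ell_{m^+}$ is bounded by $e_{m^+}$ at the points $\bar z_a$, $a\in P_m$. Hence
$$\|v_m-v_{m^+}\|\le Ce_{m^+},\qquad|(\ell_m-\ell_{m^+})(z)|\le Ce_{m^+}(1+\|z-15m\|).\tag{7}$$
Set $\gamma=\mu/\varepsilon\le1$ and $\phi(m)=|m_2|+\dots+|m_d|$. Define
$$\omega(m)=(1+\gamma)^{|m_1|}2^{\phi(m)}M^{\psi(m)},$$
$$\mathcal E=\max_{\psi(m)\le n+L}\frac{e_m}{\omega(m)},\qquad\mathcal E^*=\max_{\psi(m)\le n+L}\frac{e^*_m}{\omega(m)}.$$

Let $\psi(m)\le n$ and $\|\tilde m-m\|_\infty\le L$, so that $\omega(\tilde m)\le C\omega(m)$. Join $m$ to $\tilde m$ by following parents from each of them to the first coordinate axis, and then using at most $L$ edges of that axis. Every cell on this walk has $\psi\le n+L$.

Apply (7) along the walk, at a point $z$ belonging to $\tilde m$. Each step toward the axis at least halves $\omega$. So the $j$-th edge of either descent contributes at most $C\mathcal E\omega(m)2^{-j}(1+j)$. Each axis edge contributes at most $C\mathcal E\omega(m)2^{-\phi(m)}(1+\phi(m))$. Summing gives
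$$F_m\le C\mathcal E\omega(m),\qquad F_m^*\le C(\mathcal E+\mathcal E^*)\omega(m).\tag{8}$$

Every step toward the root divides $\omega$ by at least $1+\gamma$. The sum of $\omega$ over the ancestors of $m$ is thus at most $\omega(m)/\gamma$. By (7),
$$\mu\|v_m\|\le\mu\|v_0\|+C\varepsilon\mathcal E\omega(m).\tag{9}$$

**Step 3: the whole trap.** If $n<\psi(m)\le n+L$, then $e_m,e_m^*\le C\|u\|_\infty$ and $\omega(m)\ge M^n$. For the other cells use (5), (8) and (9). With $B_0=B+\mu\|v_0\|$, this gives
$$\mathcal E\le CB_0+C\varepsilon(\mathcal E+\mathcal E^*),\qquad\mathcal E^*\le CB_0+C\mathcal E+C\varepsilon\mathcal E^* .$$
For small $\varepsilon$ it follows that $\mathcal E+\mathcal E^*\le CB_0$. Step 1 then gives $|t|\le CB_0$.

**Step 4: the slope at the root.** Take $\zeta_i=u_i-\ell_0(z_i)$. On the root rows,
$$AZv_0=g+t\mathbf 1_o-A\zeta .$$
We have $\Gamma(\mathbf 1_o)=0$, $\Gamma(\zeta)=0$ and $H\bar\zeta=0$. So (W1) and (8) give $\Gamma(A\zeta)=O(\varepsilon B_0)$. By (W3),
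$$c\mu\|v_0\|\le CB+C\varepsilon\mu\|v_0\| .$$
For small $\varepsilon$ we conclude that $B_0\le CB$. In particular, $|t|\le CB$.

Finally, a point $z_i\in E$ belongs to a cell $m$ with $\psi(m)\le1$, $\phi(m)\le3d\Lambda n$ and $|m_1|\le1/h$. Hence $\omega(m)\le Me^{\gamma/h}2^{3d\Lambda n}$. The path from $m$ to the root has $O(1/h)$ edges. Summing (7) along it gives
$$|u_i-\ell_0(0)|\le Ch^{-2}\omega(m)B+Ch^{-1}\mu^{-1}B,$$
which proves the lemma. ∎

We now prove the theorem. Let $\mathcal U$ be the space of all $u$ for which $Au$ is a linear combination of the $J$ root indicators. Because $A$ is square, $\dim\mathcal U\ge J$.

For $u\in\mathcal U$, apply Lemma A.3 in each trap with $g=0$. Every coefficient of the combination is at most $CM^{-n}\|u\|_\infty$ in absolute value, so
$$\|Au\|\le C\sqrt N M^{-n}\|u\| .$$
The min–max principle gives the assertion about singular values.

The space $\mathcal U\cap\mathbf 1^\perp$ has dimension at least $d$. Therefore the minimum of $\Phi$ is at most $CNM^{-2n}$. Every column $u$ of every output then satisfies $\|Au\|_\infty\le C\sqrt NM^{-n}$ and $\|u\|_\infty\le1$.

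Apply Lemma A.3 to such a column, with $g=Au$ and $t=0$. Since $2^{3d\Lambda n}M^{-n}=e^{-30n}\le Ce^{-\beta/h}$, we obtain (1). ∎

### A.5 Proof of Lemma 5.2

We return to the original units, and allow constants to depend on $C_0$.

Fix $c_0>0$, and apply Chernoff's bound to a grid of cubes with side about $c_0r/(4\sqrt d)$. If $C_1$ is large, the following holds with probability at least $1-N^{-3}$. Every ball with center in $\Omega$ and radius $s\in[c_0r,1]$ contains between $cNs^d$ and $CNs^d$ sample points. Here $c$ and $C$ do not depend on $c_0$.

Choose $c_1$ with $C(\Lambda c_1)^d<1$, and then take $c_0=c_1/(100d)$. All points within $c_1r$ of $z_i$ are neighbors of $i$, and all neighbors are within $O(r)$. A chain of balls of radius $c_0r$ along the segment between two sample points shows strong connectivity.

Consider the balls of radius $c_0r$ centered at $z_i$ and at the $d$ points obtained by moving $z_i$ a distance $c_1r/2$ along each coordinate axis, in a direction that stays in $\Omega$. Each contains at least a constant fraction of the neighbors. Hence $\Sigma_i\succeq cr^2I$.

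Lemma A.1(a), with $h=r$, now gives
$$\lambda_d^i\ge c\sqrt Kr,\qquad\lambda^i_{d+1}\le C\sqrt K\kappa r^2,\qquad|w_{ij}|\le C/K,\qquad\|(Az)_i\|\le C\kappa^2r^3 .$$
The first two bounds imply (A1) for large $N$. The third implies (A2), since $1-K^{-1}\mathbf 1'U_1U_1'\mathbf 1=1/(K\|w_i\|^2)$. The fourth bounds $\Phi(Z)$. Finally, $r_0\ge1/\Lambda$ and $s_0\ge\pi/\Lambda^2$, so the sample is dense. ∎

### A.6 Proofs of Theorems 5.3–5.5

We first turn the skeleton into a density. Fix $\varepsilon$ from Theorem 5.1; constants may now depend on it. Let $\varphi$ be a smooth probability density supported in the ball of radius $\varepsilon$. Set
$$\chi(z)=\theta\Big(\chi_0+\sum_{a\in S}\varphi(z-a)\Big),\qquad\chi_0=\frac{\varepsilon}{8\cdot15^d},\qquad\theta^{-1}=\chi_0+\frac{k+d+1}{15^d}.$$
The function $\chi$ is bounded above and below. Each nonroot cell has $k+d+1$ skeleton points. Hence the mean of $\chi$ over a box with all sides at least $s\ge1$ is $1+O(1/s)$.

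Suppose that on the set $E^\beta$ of a trap centered at $o$,
$$p(z)=\lambda\chi\big((z-o)/h\big),\qquad\big|\lambda\theta Nh^dk/K-1\big|\le\varepsilon/4 .\tag{10}$$
Then each cluster has expected size within a factor $1\pm\varepsilon/2$ of $K/k$. Each cube has at most $\varepsilon K/4$ strays in expectation. There are $O(N)$ counts to control. By Chernoff's bound, admissibility fails with probability at most $CNe^{-cK}$, which is at most $N^{-3}$ when $C_1$ is large.

**Proof of Theorem 5.3.** Cut $\Omega$ into $d+1$ equal slabs, and move every face of each slab inward by $2\beta$. Choose $\beta$ so that the resulting boxes have total volume at least $1-\eta/2$. Before fixing $\varepsilon$, enlarge $\Lambda$ so that $\Lambda\beta\ge1$. This only enlarges $\mathcal F(\kappa,\Lambda)$, and it makes the boxes traps.

Define $h$ by $\theta Nh^d=K/k$, so that $h/r$ is constant. Let $p_N$ be proportional to the function that equals $\chi((z-o)/h)$ on each $E^\beta$ and $1$ elsewhere. The normalizing factor is $1+O(h)$, so (10) holds for large $N$. With probability tending to one, the sample is admissible and at least $(1-\eta)N$ points lie in the traps.

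Take $c=\beta r/(4h)$. For LDR-LLE, $\kappa^{-2}\le e^{\beta/(2h)}$, and (2) gives $\sqrt Nh^{-4}=e^{o(1/h)}$. So the right side of (1) is at most $e^{-\beta/(4h)}=e^{-c/r}$ for large $N$.

For regularized LLE, the hypotheses give $\mu\to0$ and $\mu/h^2\to\infty$. Theorem 5.1 applies for large $N$, and the right side of (1) is $e^{-(\beta-o(1))/h}$. ∎

**Proof of Theorem 5.4.** Part 3 is Theorem 5.3.

For part 1, Taylor's theorem gives $\|f_\kappa-f_0\|\le\kappa/2$, so each distance changes by at most $\kappa$. The probability that two distances from some sample point differ by at most $2\kappa$ is $O(N^3\kappa)$, which tends to zero. Outside this event the graphs agree. The weights for $f_0$ are $w_i^0$. By A.5 and Lemma A.1(a), the weights for $f_\kappa$ differ from them by $O(\kappa^2r^2/K)$ in each entry. This proves part 1.

For part 2, the kernel of $A$ contains the affine functions of $Z$. We show that $\operatorname{rank}A\ge N-d-1$.

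Let $H^{(i)}$ be the orthogonal projection onto affine functions on the set consisting of $z_i$ and its neighbors. Let $\mathbf e_i$ be the unit vector at $i$. On the neighbors, $w_i^0$ agrees with an affine function $\ell$, so
$$\mathbf e_i-w_i^0=(1+\ell(z_i))\mathbf e_i-\ell .$$
The left side is nonzero and orthogonal to affine functions. Applying $I-H^{(i)}$ shows that row $i$ of $A$ is a nonzero multiple of row $i$ of $I-H^{(i)}$.

Order the sample by decreasing distance from the center of $\Omega$, and work on the event of A.5. If $z_i$ is within $c_1r/2$ of the center, all later points are its neighbors. Otherwise, move a distance $c_1r/2$ from $z_i$ toward the center. The ball of radius $c_1r/4$ there contains at least $d+1$ points, all of them later neighbors. So every point except the last $d+1$ has at least $d+1$ later neighbors.

For given $N$ there are finitely many orderings and neighbor systems. For each one with this property, the determinant in Lemma 4.1 vanishes only on a null set of configurations. Hence $\operatorname{rank}A\ge N-d-1$ almost surely on this event. The kernel therefore consists exactly of the affine functions, and part 2 follows. ∎

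**Proof of Theorem 5.5.** For $l\ge l_0$, put
$$h_l=(1+\varepsilon/8)^{-l/d},\qquad\beta_l=l^{-2}.$$
For each $l$, take $d+1$ boxes whose first side is $[1/4,3/4]$ and whose other sides have length $\beta_l$. Since $\sum_l\beta_l<\infty$, for large $l_0$ all these boxes can be stacked along the second coordinate so that their $\beta_l$-neighborhoods are disjoint and lie in $\Omega$. For large $l_0$ we also have $h_l\le\varepsilon\beta_l$.

Let $p$ equal $\lambda\chi((z-o)/h_l)$ on the neighborhood of each box of level $l$, where $o$ is the center of the box. Let $p=\lambda$ elsewhere, with $\lambda$ the normalizing constant. This density is bounded above and below.

As $l_0\to\infty$, the total volume of these neighborhoods tends to zero, and so does the integral of the patterns over them. Thus $\lambda\to1$ and $\|p-1\|_{L^1}\to0$. Fix $l_0$ so large that $|\lambda-1|\le\varepsilon/16$.

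Given a large $N$ and $K$ in (2), choose $l$ with
$$1\le\theta Nh_l^dk/K<1+\varepsilon/8 .$$
Then $l_0\le l\le C\log N$ and $h_l\asymp r$, and (10) holds for the traps of level $l$. Take a union bound over $K$ and apply the Borel–Cantelli lemma. Almost surely, for all large $N$ and all $K$ in (2), the sample is admissible for the corresponding traps.

We have $\beta_l/h_l\ge c/(r\log^2N)\ge c\log^2N$. The exponential in (1) therefore absorbs the polynomial factors. The image of each trap of level $l$ has diameter at most $\exp(-c/(r\log^2N))$, after decreasing $c$. Each such trap contains clusters within $O(h_l)$ of both of its ends. This gives the required pair $i,j$.

Finally, suppose that $T(y)=Gy+g$ satisfies $\max_s\|T(y_s)-z_s\|\le1/5$. The constraints on $Y$ give
$$\|G\|_F^2+N\|g\|^2=\sum_s\|T(y_s)\|^2\le CN .$$
Hence $\|T(y_i)-T(y_j)\|\le C\sqrt N e^{-c\log^2N}$, which tends to zero. This contradicts $\|z_i-z_j\|\ge0.45>2/5$. ∎
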